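# Combining Covariance Bounds Three at a Time: How Many Rounds It Takes to Improve Overlapping Covariance Intersection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Overlapping covariance intersection (OCI) designs a linear unbiased estimate of an $n$-dimensional state from $M$ bounds on an unknown covariance matrix. Its tractable solution uses the Kahan family, i.e., convex combinations of the bounds in information form. This paper asks how much is gained if any $k$ bounds may be combined exactly and the derived bounds may be reused over $t$ rounds. Nothing is gained for $k=2$. For $k\ge3$ and $n\ge2$, we show that the worst-case ratio of the optimal fused covariance bound to the attainable one is $1-\exp(-\Theta((1+t\ln k)/n))$, where the worst case allows any number of bounds. We then show that nearly linearly many rounds are needed even with few bounds. For every fixed $\alpha>1$ and large $n$, there is a problem with $M=\lceil n^\alpha\rceil$ scalar bounds on which the Kahan family loses a factor of at least $(2-o(1))\ln(M/n)$, and on which the rounds recover only a factor $1+o(1)$ whenever $tk^4\le n/(\ln n)^{10}$. The same holds for basic covariance intersection with the factor $\pi/2$. The results count rounds, not running time.

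## I. Introduction

Covariance intersection (CI) fuses estimates whose correlation is unknown without understating the fused error [2]. Pedroso, Batista, and Heemels [1] extended it to the case where several sources report bounds on overlapping components of the joint error covariance. They reduce this OCI problem to choosing an ellipsoid around the intersection of $M$ given ellipsoids. Restricting the choice to the Kahan family [3] gives a semidefinite program. They leave open whether a less conservative family can be used at a similar cost.

The OCI framework itself suggests such a family. It accepts any number of bounds on a covariance matrix, and it can return new bounds on the same matrix. An agent can therefore solve small problems exactly, add the results to its list of bounds, and repeat.

> How close to the optimal fusion can one get by combining only a few bounds at a time, and how many rounds does it take?

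### A. Motivating Example

Three vehicles on a line have position errors $p=(p_1,p_2,p_3)$ with unknown covariance $P$. Each pair reports that its relative error has variance at most one. In information form, the reports read $P^{-1}\succeq a_ia_i^\top$, where $a_1^\top p=p_1-p_2$, $a_2^\top p=p_2-p_3$, and $a_3^\top p=p_3-p_1$.

Equal Kahan weights give $P^{-1}\succeq\frac13\sum_ia_ia_i^\top$. However, if three numbers sum to zero, the largest square is at least the sum of the other two squares. Hence, for every symmetric $A$ and all vectors with $a_1+a_2+a_3=0$,
$$
x^\top\Big(A+\frac12\sum_{i=1}^3a_ia_i^\top\Big)x\;\le\;\max_{i}\,x^\top(A+a_ia_i^\top)x\qquad\forall x. \tag{1}
$$
With $A=0$, this gives $P^{-1}\succeq\frac12\sum_ia_ia_i^\top$. The covariance bound for the shape of the formation shrinks by a third. We will see that nested uses of (1), together with convex combinations, approach every valid bound of every OCI problem.

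### B. State-of-the-art

The closest earlier work falls into three groups.

(i) *Two bounds.* Convex combinations suffice for two concentric ellipsoids [3], [4]. CI is optimal for two estimates [5], but not for more [6].

(ii) *One relaxation.* The standard relaxations for enclosing an intersection of ellipsoids are equivalent [7]. By the theorem of Nemirovski, Roos, and Terlaky [8], the Kahan family loses at most a factor $2\ln(2M^2)$, or $2\ln(2M)$ for scalar bounds, and the logarithmic order is attained. For scalar bounds on distinct coordinates, the loss is at most $\pi/2$ [9]. These results concern $t=0$ rounds.

(iii) *Iterated relaxations.* Lift-and-project methods strengthen a relaxation over rounds, using all constraints at once [10], [11]. Aggregations of three quadratic inequalities are studied in [12], without iteration. Our model is an ellipsoidal analogue of the $k$-aggregation closure that Bodur et al. [13] study for integer programs. They bound the number of rounds from below by bounding the factor gained in one round. For fixed $k$, that method and [8] show only that order $\ln\ln M$ rounds are needed here to reach a constant loss.

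### C. Contributions

(a) We determine the worst-case loss after $t$ rounds for all $n\ge2$ and $k\ge3$, up to absolute constants in the exponent. With three bounds at a time, $\Theta(n\ln(1/\epsilon))$ rounds are necessary and sufficient for a loss of $1+\epsilon$, where $0<\epsilon\le1/2$.

(b) We construct problems with polynomially many bounds on which the Kahan family is asymptotically not improved while $tk^4\le n/(\ln n)^{10}$. For fixed $k$, this range is optimal up to a polylogarithmic factor.

### D. Notation

We write $Y[x]:=x^\top Yx$. The Euclidean norm is $|\cdot|$, and the spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The pseudoinverse of $D$ is $D^+$, and $\Delta^M$ is the probability simplex.

## II. Problem Formulation

We use the setting of [1]. The data are $z=Hx+e$, where $x\in\mathbb R^n$ and $e$ has zero mean and covariance $R+CPC^\top$. The matrices $H$, $C$, and $R\succ0$ are known. The $m\times m$ matrix $P\succ0$ is only known to satisfy $W_bPW_b^\top\preceq X_b$ for $b=1,\dots,M$, where $X_b\succ0$. By [1, Lemma 1], the admissible set is
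$$
\mathcal P=\{P\succ0: P^{-1}\succeq Y_b\ \ \forall b\},\qquad Y_b:=W_b^\top X_b^{-1}W_b .
$$
A pair $(K,B)$ is *feasible* if $KH=I$ and $B\succeq K(R+CPC^\top)K^\top$ for all $P\in\mathcal P$.

A matrix $Y\succeq0$ is a *valid bound* if $Y\preceq P^{-1}$ for all $P\in\mathcal P$. It *certifies* $(K,B)$ if
$$
KH=I,\qquad \begin{bmatrix}B-KRK^\top&KC\\ (KC)^\top&Y\end{bmatrix}\succeq0. \tag{2}
$$
We say that $Y^1,\dots,Y^k$ *imply* $Y$ if $Y[x]\le\max_iY^i[x]$ for all $x$. For positive semidefinite matrices, this means that the ellipsoid $\{x:Y[x]\le1\}$ contains the intersection of the other $k$ ellipsoids.

For a set $\mathcal S$ of matrices, let $\operatorname{Kah}(\mathcal S)$ consist of all $Y\succeq0$ that lie below some convex combination of members of $\mathcal S$. For $k\ge2$, define
$$
\mathcal Y^k_0:=\operatorname{Kah}\{Y_1,\dots,Y_M\},\qquad
\mathcal Y^k_{t+1}:=\operatorname{Kah}\{Y\succeq0: Y\text{ is implied by }k\text{ members of }\mathcal Y^k_t\}.
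$$
The $k$ members need not be distinct, so the families increase with $t$. The first one is the Kahan family, together with the weaker bounds that it dominates. A round may derive arbitrarily many bounds, chosen with full knowledge of the problem.

The *loss* of a family on a given problem is the infimum of all $\rho$ such that, for every feasible $(K,B)$, some member certifies a pair $(K',B')$ with $B'\preceq\rho B$. Let $\rho(n,k,t)$ be the supremum of the loss of $\mathcal Y_t^k$ over all feasible OCI problems with state dimension $n$.

**Example 1.** Let $v_1,\dots,v_M$ be unit vectors spanning $\mathbb R^n$, and let $r>0$. The *slab problem* has $H=C=I_n$, $R=rI_n$, $W_b=v_b^\top$, and $X_b=1$. The gain must be $K=I$. If $Y$ certifies $(I,B)$, then $Y\succ0$ and $B\succeq Y^{-1}$, so
$$
(\det B)^{1/n}\ge n/\operatorname{tr}Y. \tag{3}
$$
On the other hand, suppose that $\max_b|v_b^\top y|\ge1/\varrho$ for all unit $y$. Then $I/\varrho^2$ is a valid bound, and $B=(r+\varrho^2)I$ is feasible.

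**Remark 1.** Every lower bound below compares $(\det B')^{1/n}$ with a feasible $B$ that is a multiple of the identity. The same ratio therefore holds between optimal values when the criterion is the trace, the largest eigenvalue, or $\det^{1/n}$.

## III. Improving the Kahan Family by Rounds

Section III-A collects basic facts. Section III-B determines the worst-case loss, and Section III-C treats problems with few bounds.

### A. Analysis of Valid Bounds

The first lemma is not new. Part (ii) is contained in [1, Lemma 3], and the other parts are standard.

**Lemma 1.**

(i) Positive semidefinite $Y^1,\dots,Y^k$ imply $Y\succeq0$ if and only if every $P\succ0$ with $P^{-1}\succeq Y^i$ for all $i$ satisfies $P^{-1}\succeq Y$.

(ii) A pair is feasible if and only if a valid bound certifies it. This bound can be chosen with rank at most $n$.

(iii) Every valid bound of rank at most one belongs to $\mathcal Y_0^k$.

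*Proof.* See Appendix A.

By (i), all members of $\mathcal Y_t^k$ are valid, and a round includes every correct inference of one bound from $k$ others.

**Remark 2.** Yuan's lemma [4] states that if $\max(A_1[x],A_2[x])\ge0$ for all $x$, then some convex combination of $A_1$ and $A_2$ is positive semidefinite. Taking $A_i=Y^i-Y$ gives $\mathcal Y^2_t=\mathcal Y^2_0$ for every $t$.

### B. Three Bounds at a Time

With a third bound, the loss tends to one at a rate that depends on neither $M$ nor $m$.

**Theorem 1.** Let $k\ge3$, $h:=t\lfloor\log_3k\rfloor$, and $d\in\{1,\dots,n\}$. Put
$$
\beta:=\max\Big\{\frac1n,\ \frac dn\Big(1-2\,(3/4)^{h/d}\Big)\Big\}.
$$
For every feasible $(K,B)$, some member of $\mathcal Y_t^k$ certifies a pair $(K,B')$ with $B'\preceq B/\beta$. In particular, for $0<\epsilon<1$, we have $\rho(n,3,t)\le1/(1-\epsilon)$ whenever $t\ge3.5\,n\ln(2/\epsilon)$.

*Proof.* See Appendix B.

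The construction uses only (1). Allowing all other inferences does not change the order of the rate.

**Theorem 2.** For $n\ge2$, $k\ge2$, and $t\ge0$,
$$
1/\rho(n,k,t)\le1-(2k^{2t})^{-2/(n-1)}.
$$

*Proof.* See Appendix C.

**Corollary 1.** For $n\ge2$, $k\ge3$, and $t\ge0$,
$$
1-\exp\Big(-\frac{1+t\ln k}{49\,n}\Big)\;\le\;\frac1{\rho(n,k,t)}\;\le\;1-\exp\Big(-\frac{8(1+t\ln k)}{n}\Big).
$$
For $0<\epsilon\le1/2$, the least $t$ with $\rho(n,3,t)\le1+\epsilon$ is $\Theta(n\ln(1/\epsilon))$.

*Proof.* See Appendix D.

**Remark 3.** The derivation in Theorem 1 depends on the target pair and may contain exponentially many bounds. It is not a polynomial-time algorithm.

### C. Problems with Few Bounds

The examples behind Theorem 2 have exponentially many bounds, and the proof essentially counts how many of them a derivation reaches. If $M$ is polynomial in $n$, then $O(\ln n)$ rounds reach them all, so one might expect much faster progress. The next results rule this out.

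**Lemma 2.** Let $0<\eta\le1/7$, and let $s\le n$ be a positive integer, where $n\ge2$. Consider a slab problem in which the Gram matrix of any $s$ or fewer of the $v_b$ has all eigenvalues in $[1-\eta/2,\,1+\eta/2]$. If $t\ge1$, $k\ge2$, and
$$
N:=64\,t\,(k+2)^4\ln n\le\eta s/2,
$$
then every $Y\in\mathcal Y_t^k$ satisfies
$$
\operatorname{tr}Y\le\Big(1+\sqrt{12\eta\ln(2M)}\Big)^2+\frac4n .
$$

*Proof.* See Appendix E.

Each original bound already has trace one. Lemma 2 thus limits the total gain of all $t$ rounds together.

**Theorem 3.** Fix $\alpha>1$ and let $M=\lceil n^\alpha\rceil$. For all large $n$, there exist

- a slab problem with $M$ bounds, for which we put $\gamma:=2\ln(M/n)$; and
- a basic CI problem with $M$ scalar estimates and known additive noise ($C=R=I_M$ and bounds $P_{bb}\le1$), for which we put $\gamma:=\pi/2$.

Both have state dimension $n$ and the following properties.

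(i) Some feasible pair has $B=(1+o(1))(n/\gamma)I$.

(ii) The Kahan family certifies a pair with $B=(1+o(1))\,nI$.

(iii) If $tk^4\le n/(\ln n)^{10}$, every pair certified by a member of $\mathcal Y_t^k$ has $(\det B)^{1/n}\ge(1-o(1))\,n$.

The $o(1)$ terms vanish as $n\to\infty$, uniformly in $t$ and $k$.

*Proof.* See Appendix F.

**Remark 4.** The factor $2\ln(M/n)\sim2(1-1/\alpha)\ln M$ approaches the upper bound of [8] for scalar bounds as $\alpha$ grows, and $\pi/2$ equals the upper bound of [9]. By Theorem 1, $O(n)$ rounds with $k=3$ bring the loss of both problems below $1.01$. So both the surviving loss and, for fixed $k$, the number of rounds it survives are nearly the largest possible.

## IV. Conclusion

Three conclusions follow for linear fusion with overlapping bounds. First, the conservatism of the Kahan family can be removed by combining three bounds at a time, although not two. Second, a loss of $1+\epsilon$ then takes $\Theta(n\ln(1/\epsilon))$ rounds in the worst case. Third, for fixed $k$, nearly $n$ rounds may bring no asymptotic gain even when there are only $n^{1.01}$ bounds.

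The logarithmic factors and the power of $k$ in Theorem 3 have not been optimized. The lower bounds concern the families $\mathcal Y^k_t$. They do not cover nonlinear fusion or other ways of processing all bounds jointly.

## Appendix: Proofs

The following proposition is used in Appendix E. Related criteria for common zeros of quadratic forms are given by Barvinok and Rudelson [14]. The use of vectors that are orthogonal for all forms at once follows [15]. We need Bárány's colorful Carathéodory theorem [16]: if each of $q+1$ subsets of $\mathbb R^q$ has $0$ in its convex hull, then one can pick a point from each so that $0$ is in the convex hull of the chosen points.

**Proposition 1.** Let $\kappa:=(k+2)^3$. Let $\mathcal A$ be a linear space of quadratic forms on a Euclidean space of dimension at least $\kappa$. Suppose that $\dim\mathcal A\le k+1$ and that every nonzero member has at least $\kappa$ positive eigenvalues. Then every subspace $\mathcal V$ of codimension at most $k+1$ contains a unit vector on which all members of $\mathcal A$ vanish.

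*Proof.* The case $\mathcal A=\{0\}$ is trivial. Otherwise, let $A_1,\dots,A_q$ be a basis and put $\phi(y):=(A_1[y],\dots,A_q[y])$.

For any subspace of codimension less than $\kappa$, the image of its unit sphere under $\phi$ has $0$ in its convex hull. If not, separation would give a nonzero member of $\mathcal A$ that is negative definite on the subspace. This is impossible, because the subspace meets the span of that member's positive eigenvectors. By Carathéodory's theorem, $q+1$ unit vectors suffice.

Choose such sets $T_0,\dots,T_q\subset\mathcal V$ in turn. Require each to be orthogonal to the earlier ones, both for the inner product and for every $A_j$. This is possible because the codimension involved is at most $q(q+1)^2+k+1<\kappa$. Bárány's theorem gives $y_l\in T_l$ and convex weights $\lambda_l$ with $\sum_l\lambda_l\phi(y_l)=0$. Then $y:=\sum_l\sqrt{\lambda_l}\,y_l$ is a unit vector with $\phi(y)=0$. ∎

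### A. Proof of Lemma 1

(i) If the $Y^i$ imply $Y$ and $P^{-1}\succeq Y^i$ for all $i$, then $Y[x]\le\max_iY^i[x]\le P^{-1}[x]$. Conversely, suppose that $\max_iY^i[x]<1$. For small $\delta>0$, the matrix $P=xx^\top+\delta I$ satisfies $\|(Y^i)^{1/2}P(Y^i)^{1/2}\|\le1$, i.e., $P^{-1}\succeq Y^i$. Hence $Y[x]\le P^{-1}[x]\le1$. Rescaling $x$ gives the implication.

(ii) Put $D=B-KRK^\top$ and $G=KC$. By the Schur complement, $GPG^\top\preceq D$ is equivalent to the matrix inequality in (2) with $P^{-1}$ in place of $Y$. So a certified pair is feasible. For a feasible pair, the same inequality gives $D\succeq0$, $\operatorname{range}G\subseteq\operatorname{range}D$, and $G^\top D^+G\preceq P^{-1}$ for all $P\in\mathcal P$. Thus $G^\top D^+G$ is valid, has rank at most $n$, and certifies the pair.

(iii) Let $aa^\top\neq0$ be valid. By (i), $\max_{\omega\in\Delta^M}\sum_b\omega_bY_b[x]\ge1$ on the hyperplane $a^\top x=1$. The sum is convex in $x$ and linear in $\omega$, and $\Delta^M$ is compact. The minimax theorem gives one $\omega$ that works on the whole hyperplane. By homogeneity, $aa^\top\preceq\sum_b\omega_bY_b$. ∎

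### B. Proof of Theorem 1

We use a determinant potential, as in the ellipsoid method. For a $d\times d$ matrix $0\prec Z\preceq I$, let $\Phi(Z)$ be the sum of $\ln(2/\zeta)$ over the eigenvalues $\zeta<1$ of $Z$, with multiplicity.

*Claim.* If $\Phi(Z)\le h\ln(4/3)$, then $I-Z$ is the root of a ternary tree of depth at most $h$ with three properties: every node $S$ satisfies $0\preceq S\preceq I$; every inner node is implied by its children; and every leaf has rank at most one.

If at most one eigenvalue of $Z$ is below one, then $I-Z$ is a leaf. Otherwise $h\ge1$. Choose a plane spanned by two orthogonal eigenvectors with eigenvalues below one. Write $Z=Z_0+D$, where $D$ is the part of $Z$ on this plane. Take unit vectors $c_1,c_2,c_3$ in the plane with zero sum, and put $a_i:=\frac2{\sqrt3}D^{1/2}c_i$. Then $\sum_ia_i=0$ and $\sum_ia_ia_i^\top=2D$. By (1) with $A=I-Z-D$, the matrix $I-Z$ is implied by the three matrices $I-Z_i$, where
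$$
Z_i=Z_0+D^{1/2}\big(2I-\tfrac43c_ic_i^\top\big)D^{1/2}.
$$
On the plane, the middle factor has eigenvalues $2$ and $2/3$. The two new eigenvalues of $Z_i$ therefore lie in $(0,2)$, and their product is $4/3$ times the old product.

Obtain $Z_i'$ by lowering to one any eigenvalue of $Z_i$ above one. The matrices $I-Z'_i\succeq I-Z_i$ still imply $I-Z$. Since $\ln(2/\zeta)>0$ on $(0,2)$, we have $\Phi(Z'_i)\le\Phi(Z)-\ln(4/3)$. The claim follows by induction on $h$.

Now let $(K,B)$ be feasible. By Lemma 1(ii), it is certified by a valid bound $Y=FF^\top$ with $F\in\mathbb R^{m\times n}$. The map $S\mapsto FSF^\top$ preserves implication. By Lemma 1(iii), it sends every $0\preceq S\preceq I$ of rank at most one into $\mathcal Y_0^k$. Averaging the $n$ coordinate projections gives $Y/n\in\mathcal Y^k_0$.

Suppose that $\epsilon:=2(3/4)^{h/d}<1$. Then $\Phi(\epsilon I_d)=h\ln(4/3)$. Place the tree of $(1-\epsilon)I_d$ on any $d$ coordinates of $\mathbb R^n$, and cut it into $t$ layers of depth $\lfloor\log_3k\rfloor$. Each top node of a layer is implied by at most $k$ nodes that are leaves or lie at the bottom of that layer. Hence $(1-\epsilon)F\Pi F^\top\in\mathcal Y_t^k$ for every coordinate projection $\Pi$ of rank $d$. Averaging over $\Pi$ gives $(1-\epsilon)(d/n)Y\in\mathcal Y_t^k$.

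Thus $\beta Y\in\mathcal Y_t^k$. By (2), it certifies $(K,B')$ with
$$
B'=KRK^\top+(B-KRK^\top)/\beta\preceq B/\beta .
$$
The last statement follows from $d=n$ and $1/\ln(4/3)<3.5$. ∎

### C. Proof of Theorem 2

We adapt the usual Gaussian proof that a polytope close to a ball has many facets. In a slab problem, every valid bound satisfies $Y\preceq I$ by Lemma 1(i). For $0<\theta<1$ and a standard Gaussian vector $g$, put
$$
\Psi(Y):=\mathbb E\,e^{\theta Y[g]/2}=\det(I-\theta Y)^{-1/2}.
$$
This function is convex and monotone, and $\Psi(Y_b)=(1-\theta)^{-1/2}$. If $Y^1,\dots,Y^k$ imply $Y$, then $\Psi(Y)\le\sum_i\Psi(Y^i)$. By induction, $\Psi\le k^t(1-\theta)^{-1/2}$ on $\mathcal Y_t^k$.

For $Y\in\mathcal Y^k_t$, let $a:=\operatorname{tr}Y/n$. The arithmetic–geometric mean inequality gives
$$
(1-\theta a)^n\ge\det(I-\theta Y)\ge k^{-2t}(1-\theta).
$$
Letting $\theta\to1$ excludes $a=1$. Take $\theta=1/(2-a)$ and put $w:=2(1-a)/(2-a)$. Then $1-\theta a=w$ and $1-\theta=w/2$, so $w^{n-1}\ge1/(2k^{2t})$. Therefore
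$$
1-a=\frac{w}{2-w}\ge w^2\ge(2k^{2t})^{-2/(n-1)} .
$$
By (3), any pair certified by $Y$ has $(\det B)^{1/n}\ge1/a$. Finally, take the $v_b$ to form ever finer nets of the sphere, and let $r\to0$. The feasible matrix $(r+\varrho^2)I$ of Example 1 then tends to $I$. ∎

### D. Proof of Corollary 1

The right-hand inequality follows from Theorem 2 and $n-1\ge n/2$. For the left-hand one, put $\tau:=h\ln(4/3)$. Since $\lfloor\log_3k\rfloor\ge\frac12\log_3k$, we have $\tau\ge(t\ln k)/8$. Apply Theorem 1 in three cases.

- If $\tau\ge2n$, then $d=n$ gives $\beta\ge1-2e^{-\tau/n}\ge1-e^{-\tau/(2n)}$.
- If $2\le\tau<2n$, then $d=\lfloor\tau/2\rfloor\ge\tau/4$ gives $\beta\ge(1-2e^{-2})\tau/(4n)\ge\tau/(6n)$.
- If $\tau<2$, then $\beta\ge1/n\ge\tau/(6n)$.

Since also $\beta\ge1/n$, we get $\beta\ge1-\exp(-\max\{1,\tau/6\}/n)$ in every case. Moreover, $\max\{1,\tau/6\}\ge(1+t\ln k)/49$.

The last statement follows from the two inequalities once $t=0$ is excluded. In a slab problem, $\operatorname{tr}Y\le1$ on $\mathcal Y^k_0$, so Example 1 gives $\rho(n,k,0)\ge n>1+\epsilon$. ∎

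### E. Proof of Lemma 2

We follow a derivation backward while updating a random matrix $\Sigma$. It starts at the identity, its pairing with the current bound barely decreases in expectation, and it nearly satisfies the original bounds at the end. This is in the spirit of the protection arguments for lift-and-project methods [10]. Step 2 is related to the regularization of quadratic forms in [17].

Embed $\mathbb R^n$ in $\mathbb R^{2n}$, and let $f_1,\dots,f_n$ be an orthonormal basis of its orthogonal complement. Extend all bounds by zero, which preserves implication. With $\kappa=(k+2)^3$, the hypothesis gives $\max\{t,2\kappa\}\le N\le n/14$.

*Step 1: Growing a subspace.* We maintain a set of indices $\mathcal F$ and a subspace
$$
\mathcal L=\operatorname{span}\big(\{v_b:b\in\mathcal F\}\cup\{\tilde z_1,\dots,\tilde z_p\}\big),
$$
with an ordered orthonormal basis $w_1,w_2,\dots$. The subspace is orthogonal to the *unused* vectors $f_{p+1},\dots,f_n$. Let $\Pi$ be the projector onto $\mathcal L^\perp$. Initially $p=0$ and $\mathcal F=\emptyset$. We preserve two properties:

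(P1) If $b\notin\mathcal F$, then $\sum_i(v_b^\top w_i)^2\le\eta$.

(P2) If $b\in\mathcal F$, then $(v_b^\top w_i)^2\ge1-3\eta$ for some $i$.

Let $z\in\mathcal L^\perp$ be a unit vector orthogonal to the unused vectors, and suppose that $p+1\le N$. An *extension by $z$* first adjoins $\tilde z_{p+1}:=(z+f_{p+1})/\sqrt2$. Then, as long as some $v_b$ with $b\notin\mathcal F$ has a projection of squared length greater than $\eta$ onto the current subspace, it adjoins that $v_b$ and adds $b$ to $\mathcal F$. This restores (P1).

The fresh component $f_{p+1}$ keeps this process short. Consider any moment at which $|\mathcal F|\le s$. The Gram determinant of the generators is the product of their squared distances to the spans of their predecessors, in any order.

- In chronological order, the product is at most $(1-\eta)^{|\mathcal F|}$.
- With the $v_b$ listed first, it is at least $(1-\eta/2)^{|\mathcal F|}2^{-p}$, because $f_j$ is orthogonal to every predecessor of $\tilde z_j$.

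Since $(1-\eta/2)/(1-\eta)\ge e^{\eta/2}$, we obtain
$$
|\mathcal F|\le(2\ln2)\,p/\eta\le s\ln2<s .
$$
As $\mathcal F$ grows one index at a time, its size never reaches $s$. In particular, the generators remain linearly independent.

To extend the basis, let $V$ have the newly adjoined $v_b$ as columns. Put $E:=\Pi V$, using the projector from before the extension. Append the columns of $E(E^\top E)^{-1/2}$, and then one more unit vector to complete the basis. The inner products of these columns with the columns of $V$ form the matrix $(E^\top E)^{1/2}$. Since $E^\top E\preceq V^\top V\preceq(1+\eta/2)I$,
$$
(E^\top E)^{1/2}\succeq E^\top E/\sqrt{1+\eta/2}.
$$
By (P1) before the extension, the diagonal entries of $E^\top E$ are at least $1-\eta$. As $(1-\eta)^2/(1+\eta/2)\ge1-3\eta$, (P2) holds for the new indices.

*Step 2: Regularizing one inference.* Let $Y^0,\dots,Y^k$ be valid bounds, and put $d:=\dim\mathcal L^\perp$. For $\theta\in\mathbb R^{k+1}$, define
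$$
Y_\theta:=\sum_{j=0}^k\theta_jY^j,\qquad A_\theta:=\Pi Y_\theta\Pi-\frac{\operatorname{tr}(Y_\theta\Pi)}{d}\,\Pi .
$$
Let $\Gamma$ be the symmetric matrix with
$$
\Gamma[\theta]=\|A_\theta\|_F^2=\min_{c\in\mathbb R}\|\Pi(Y_\theta-cI)\Pi\|_F^2 .
$$
The last expression shows that $\Gamma$ can only decrease when $\mathcal L$ grows. Put $\epsilon:=n^{-3}$. Call $\mathcal L$ *regular* if
$$
\Gamma[\theta]\ge\epsilon^2|\theta|^2\quad\Longrightarrow\quad\|A_\theta\|_F^2\ge2\kappa\|A_\theta\|^2. \tag{4}
$$

Suppose that $\theta$ violates (4). Let $z\in\mathcal L^\perp$ be a unit eigenvector of $A_\theta$ whose eigenvalue $\lambda$ has the largest modulus. Then $\lambda^2>\Gamma[\theta]/(2\kappa)$. The unused vectors, of which there are at least $2\kappa$, are eigenvectors of $A_\theta$ with a common eigenvalue. The square of that eigenvalue is at most $\Gamma[\theta]/(2\kappa)$, so it differs from $\lambda$. Hence $z$ is orthogonal to the unused vectors, and we may extend by $z$.

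The new subspace contains $\tilde z:=(z+f_{p+1})/\sqrt2$, and $|A_\theta\tilde z|^2\ge\lambda^2/2$. With primes denoting the new quantities,
$$
\Gamma'[\theta]\le\|A_\theta\Pi'\|_F^2\le\Gamma[\theta]-\frac{\lambda^2}2\le\Big(1-\frac1{4\kappa}\Big)\Gamma[\theta].
$$
Since $\Gamma'\preceq\Gamma$ and $\Gamma[\theta]\ge\epsilon^2|\theta|^2$, it follows that
$$
\det(\Gamma'+\epsilon^2I)\le\Big(1-\frac1{8\kappa}\Big)\det(\Gamma+\epsilon^2I).
$$
Valid bounds satisfy $Y^j\preceq I_n$, so the diagonal entries of $\Gamma$ are at most $n$. The determinant therefore stays between $\epsilon^{2(k+1)}$ and $(n+\epsilon^2)^{k+1}$. Consequently, $\mathcal L$ becomes regular after at most
$$
8\kappa(k+1)\ln(1+n^7)\le N/t-1
$$
extensions. This procedure will be run $t$ times, so the condition $p+1\le N$ of Step 1 always holds.

*Step 3: Passing through the inference.* For signs $\sigma_i\in\{\pm1\}$, put
$$
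u:=\sum_i\sigma_iw_i,\qquad \Sigma:=uu^\top+\Pi .
$$
We claim that if $\mathcal L$ is regular and $Y^1,\dots,Y^k$ imply $Y^0$, then for every choice of signs,
$$
\operatorname{tr}(Y^0\Sigma)\le\max_{1\le j\le k}\operatorname{tr}(Y^j\Sigma)+4/n^2. \tag{5}
$$

Let $\mathcal T$ be the span of the eigenvectors of $\Gamma$ with eigenvalue at least $\epsilon^2$. For nonzero $\theta\in\mathcal T$, the matrix $A_\theta$ is nonzero and traceless. Its positive eigenvalues therefore sum to half of its nuclear norm. By (4), this sum is at least
$$
\frac{\|A_\theta\|_F^2}{2\|A_\theta\|}\ge\kappa\|A_\theta\| .
$$
So $A_\theta$ has at least $\kappa$ positive eigenvalues. Proposition 1, applied in $\mathcal L^\perp$, gives a unit vector $y\in\mathcal L^\perp$ such that $y^\top Y^ju=0$ for $j=0,\dots,k$ and $A_\theta[y]=0$ for all $\theta\in\mathcal T$.

For $\theta\perp\mathcal T$, we have $\|A_\theta\|_F\le\epsilon|\theta|$. Thus $|A_\theta[y]|\le\epsilon|\theta|$ for every $\theta$. The vector $x:=u+\sqrt d\,y$ then satisfies
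$$
\big|Y^j[x]-\operatorname{tr}(Y^j\Sigma)\big|\le d\epsilon\le2/n^2,\qquad j=0,\dots,k .
$$
Since $Y^0[x]\le\max_{j\ge1}Y^j[x]$, this proves (5).

*Step 4: A random path through the derivation.* Start with $Y\in\mathcal Y^k_t$, $\mathcal L=\{0\}$, and $\Sigma=I$. When the current bound lies in $\mathcal Y_l^k$ with $l\ge1$, proceed as follows.

1. The current bound lies below a convex combination of bounds, each implied by $k$ members of $\mathcal Y^k_{l-1}$. Among these, choose $Y^0$ with the largest $\operatorname{tr}(Y^0\Sigma)$. Let $Y^1,\dots,Y^k\in\mathcal Y^k_{l-1}$ imply it.
2. Extend $\mathcal L$ until it is regular for $Y^0,\dots,Y^k$. Keep the old signs, and give the new basis vectors independent uniform signs. The conditional expectation of the new $\Sigma$ is the old $\Sigma$.
3. Move to a bound $Y^j$ that attains the maximum in (5).

After $t$ moves, the current bound lies in $\mathcal Y_0^k$. Each move lowers the expected pairing with $\Sigma$ by at most $4/n^2$. Hence, for the final $\Sigma$,
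$$
\operatorname{tr}Y\le\mathbb E\max_b\Sigma[v_b]+4t/n^2. \tag{6}
$$

*Step 5: The original bounds.* Put $c_{bi}:=v_b^\top w_i$. Let $\xi_b$ be the sum of $\sigma_ic_{bi}$ over those $i$ with $c_{bi}^2\le1/2$. By (P1) and (P2), at most one index is omitted, and the squares of the included coefficients sum to at most $3\eta$. Therefore
$$
\Sigma[v_b]=\Big(\sum_i\sigma_ic_{bi}\Big)^2+1-\sum_ic_{bi}^2\le(1+|\xi_b|)^2. \tag{7}
$$
Each $w_i$ is determined before $\sigma_i$ is drawn. The exponential supermartingale inequality thus gives $\mathbb E\,e^{\mu\xi_b}\le e^{3\eta\mu^2/2}$ for all real $\mu$. Averaging over a centered Gaussian $\mu$ of variance $1/(6\eta)$ yields $\mathbb E\,e^{\xi_b^2/(12\eta)}\le\sqrt2$. By Jensen's inequality,
$$
\mathbb E\max_b\xi_b^2\le12\eta\ln(2M).
$$
Together with (6), (7), and $t\le n$, this proves the lemma. ∎

### F. Proof of Theorem 3

*Choice of vectors.* Let $g_1,\dots,g_M$ be independent standard Gaussian vectors in $\mathbb R^n$, and put $v_b:=g_b/|g_b|$. Set $\eta:=(\ln n)^{-2}$ and $s:=\lfloor n/(\ln n)^6\rfloor$. We show that, with probability tending to one, the Gram condition of Lemma 2 holds and every unit vector $y$ satisfies
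$$
\sum_b(v_b^\top y)^2\ge(1-o(1))\,M/n, \tag{8}
$$
$$
\max_b(v_b^\top y)^2\ge(2-o(1))\ln(M/n)/n, \tag{9}
$$
$$
\sum_b|v_b^\top y|\le(1+o(1))\,M\sqrt{2/(\pi n)}. \tag{10}
$$

We use the following fact [18, Theorem II.13]. For $a\ge c$, all singular values of an $a\times c$ standard Gaussian matrix lie within $\sqrt c+\tau$ of $\sqrt a$, except with probability at most $2e^{-\tau^2/2}$.

Apply this to each of the at most $M^s$ sets of $s$ vectors, with $\tau=2\sqrt{s\ln M}$. With probability tending to one, all their singular values are $(1+o(\eta))\sqrt n$. The same then holds for smaller sets, and in particular for every $|g_b|$. This gives the Gram condition. Applying the fact to all $M$ vectors, with $\tau=\sqrt n$, gives (8).

For (9) and (10), take a $(1/n)$-net of the sphere with at most $(3n)^n$ points. Choose $\vartheta$ so that a standard Gaussian exceeds $\vartheta$ in modulus with probability $n(\ln n)^2/M$. Then $\vartheta^2=(2-o(1))\ln(M/n)$. For a fixed unit vector $y$,
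$$
\Pr\Big(\max_b|g_b^\top y|<\vartheta\Big)\le e^{-n(\ln n)^2},
$$
$$
\Pr\Big(\sum_b|g_b^\top y|>M\sqrt{2/\pi}+\frac M{\ln n}\Big)\le e^{-M/(2(\ln n)^2)} .
$$
The second estimate is Gaussian concentration for the $\ell_1$ norm, which is $\sqrt M$-Lipschitz. Both estimates survive a union bound over the net. Moving from the net to the sphere changes each $g_b^\top y$ by at most $|g_b|/n=o(1)$. This proves (9) and (10). Fix vectors with all these properties.

If $t\ge1$ and $tk^4\le n/(\ln n)^{10}$, then $N\le1024\,n/(\ln n)^9\le\eta s/2$ for large $n$. Also $\eta\ln(2M)\to0$. Lemma 2 gives, for the slab problem,
$$
\operatorname{tr}Y\le1+o(1)\qquad\forall\,Y\in\mathcal Y_t^k. \tag{11}
$$
For $t=0$, this is immediate.

*The slab problem.* Take $r=1$. Property (i) follows from (9) and Example 1. Equal Kahan weights and (8) give (ii). Property (iii) follows from (3) and (11).

*The CI problem.* Let $H$ have rows $v_b^\top$, and put $K_0:=(H^\top H)^{-1}H^\top$. By (8), $K_0K_0^\top=(H^\top H)^{-1}\preceq(1+o(1))(n/M)I$. By (10), every $p\in[-1,1]^M$ satisfies
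$$
|K_0p|\le\|(H^\top H)^{-1}\|\max_{|y|=1}\sum_b|v_b^\top y|\le\varrho,\qquad\text{where }\varrho^2=(2/\pi+o(1))\,n .
$$
By Lemma 1(i), $K_0^\top K_0/\varrho^2$ is a valid bound. It certifies $(K_0,\;K_0K_0^\top+\varrho^2I)$, which gives (i). The Kahan bound $I_M/M$ certifies $(K_0,\;(M+1)K_0K_0^\top)$, which gives (ii).

Finally, let a member $Y$ of the family $\mathcal Y_t^k$ of the CI problem certify any pair $(K,B)$. The map $Y\mapsto H^\top YH$ sends the $b$th original bound to $v_bv_b^\top$. It preserves order, convex combinations, and implication. Hence $H^\top YH$ belongs to the family $\mathcal Y_t^k$ of the slab problem. Congruence of (2) by $\operatorname{diag}(I,H)$, together with $KH=I$, gives
$$
\begin{bmatrix}B-KK^\top&I\\ I&H^\top YH\end{bmatrix}\succeq0 .
$$
Thus $B\succeq(H^\top YH)^{-1}$, and (11) yields $(\det B)^{1/n}\ge n/\operatorname{tr}(H^\top YH)\ge(1-o(1))\,n$. ∎
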